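# Repairing Pairwise Constraints from Tuple Labels: Subpolynomially Many Adaptive Labels per Candidate Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RuleCleaner repairs denial constraints (DCs) using labels for tuples together with labels for pairs of tuples. Its authors ask whether tuple labels alone are enough. We give an asymptotic positive answer for rules with two tuple variables and arbitrary predicates, assuming that the user correctly labels adaptively chosen tuples.

Given a table of $N$ tuples and an explicit pool of $m$ candidate rules, our randomized polynomial-time algorithm keeps every candidate that holds on the clean tuples. With high probability, all but $\varepsilon N$ clean tuples jointly satisfy the candidates it keeps. For fixed $\varepsilon$ and failure probability, it requests $m\log(2m)\cdot N^{O(1/\log\log N)}$ labels.

The same algorithm adaptively tests monotonicity of Boolean functions on any $N$-element poset with $N^{O(1/\log\log N)}$ queries for fixed $\varepsilon$. The best earlier general bound known to us is $O(\sqrt N)$, from 2002. We also show that for some $\varepsilon=N^{-o(1)}$, where we still need only $N^{o(1)}$ labels for one candidate, labeling in a single batch needs $\Omega(\sqrt N)$.

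## 1 INTRODUCTION

A constraint-based cleaning system such as MuSe [11] deletes tuples until a table satisfies a set of denial constraints. If a constraint is too strict, the system deletes correct data. RuleCleaner [1] treats the cleaner as a black box and repairs the constraints from user feedback.

For DCs, RuleCleaner needs two kinds of feedback. The user marks tuples as CLEAN or DIRTY, and also says which *assignments* of tuples to a rule's variables are real violations. The second task is more demanding, because it asks the user to apply the very constraints that are being sought. Whether it can be avoided is left open in [1, Sec. 7].

One kind of assignment label can be inferred from tuple labels. As observed in [1], two clean tuples never form a real violation. If a rule flags such a pair, the rule is wrong. We call the pair a *witness*. The difficulty lies in finding one.

**Example 1.1.** *Consider the constraint* `state → childexem` *from [1]. Suppose it flags two residents of the same state, only one of whom has children. If the user marks both tuples* CLEAN*, the constraint is refuted, while its refinement* `state, haschild → childexem` *survives. If either tuple is* DIRTY*, the pair refutes nothing.*

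*With arbitrary predicates, almost every flagged pair can be of the second kind. A rule may flag order $N^2$ pairs while its witnesses form a matching of $N/100$ pairs. Any cleaner that enforces this rule must delete $N/100$ clean tuples. Yet a random flagged pair is a witness with probability only $O(1/N)$, and uniformly sampled tuples are unlikely to contain a witness until about $\sqrt N$ of them have been labeled.*

Fischer et al. [9] showed that $O(\sqrt{N/\varepsilon})$ samples suffice in general. They also related this task to testing monotonicity on general posets and testing assignments to 2-CNF formulas. We are not aware of any later algorithm that lowers the exponent $1/2$ for all instances. We show that interaction lowers it to $o(1)$.

### Our Contributions

All upper bounds assume correct labels and allow each question to depend on earlier answers.

- *Witness search*: If a two-variable rule has $\varepsilon N$ disjoint witnesses for a fixed $\varepsilon$, we find one in randomized polynomial time with $N^{O(1/\log\log N)}$ labels. The bound is $N^{o(1)}$ whenever $\varepsilon=N^{-o(1)}$ (Thm. 3.1).
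- *Rule repair*: We repair an explicit pool of two-variable rules without assignment labels or calls to the cleaner. Up to a logarithmic factor, this costs one witness search per candidate (Thm. 2.2).
- *Property testing*: We obtain the same query bounds for Boolean monotonicity on any poset and for assignments to any satisfiable 2-CNF formula (Cor. 2.4).
- *Limits*: Labeling in one batch can require $\Omega(\sqrt N)$ labels at $\varepsilon=N^{-o(1)}$. Extending our bound to six-variable rules would imply superpolynomial lower bounds for binary linear 3-query locally decodable codes (Sec. 6).

The constants in our exponents are large. We do not claim an improvement over sampling at practical table sizes.

## 2 THE TUPLE-LABEL FRAMEWORK

### 2.1 Tuples, Rules, and Feedback

Let $\mathcal X$ be a table of $N\ge2$ tuples. A *rule* labels each assignment $(t_1,t_2)\in\mathcal X^2$ as CLEAN or DIRTY, and the assignments labeled DIRTY are its *violations*. Its predicates may be arbitrary polynomial-time functions.

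An unknown set $K\subseteq\mathcal X$ consists of the clean tuples. We make no distributional assumption about $\mathcal X$ or $K$. The algorithm sees the table and the rules. It may ask whether any tuple belongs to $K$, whether or not a cleaner has flagged that tuple. Each answer counts as one *label*.

A *witness* against a rule is a violation in $K\times K$. A rule is *valid* if it has no witness.

### 2.2 The Rule Repair Problem

The algorithm receives a pool $\Gamma$ of $m$ candidate rules. For example, given DCs $\mathcal R$ and predicates $\mathcal P$, the pool may contain every DC obtained by adding at most $j$ predicates or negated predicates to a member of $\mathcal R$. Then $m\le|\mathcal R|(2|\mathcal P|+1)^j$.

**Definition 2.1 ($\varepsilon$-repair).** *A set $\Sigma\subseteq\Gamma$ is an $\varepsilon$-repair if*

1. *$\Sigma$ contains every valid candidate, and*
2. *at most $\varepsilon N$ tuples can be deleted from $K$ so that the remaining clean tuples have no violation of $\Sigma$.*

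Condition 1 removes the need for DIRTY assignment labels, since we never have to guess which valid refinement the user intended. Condition 2 bounds the combined damage done by all surviving invalid rules. Unlike [1], we do not try to minimize the number of added predicates.

Logarithms have base 2. For $0<\varepsilon\le1/2$, define

$$Q(N,\varepsilon)=N^{1/\log(2+s)},\qquad s=\frac{\log N}{\log(1/\varepsilon)}.$$

For fixed $\varepsilon$ this is $N^{O(1/\log\log N)}$. For $\varepsilon=N^{-o(1)}$ it is $N^{o(1)}$. The constant in the notation $Q^{O(1)}$ is always absolute.

**Theorem 2.2 (Repair from tuple labels).** *Let $\Gamma$ be a pool of $m$ two-variable rules, and let $0<\varepsilon,\delta\le1/2$. A randomized adaptive algorithm returns an $\varepsilon$-repair with probability at least $1-\delta$, using at most*

$$m\,\lceil\log(m/\delta)\rceil\cdot Q(N,\varepsilon)^{O(1)}$$

*tuple labels. It runs in time polynomial in the input size and $\log(1/\delta)$. Every discarded candidate comes with a witness.*

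### 2.3 Consequences for Cleaning and Testing

A *deletion set* for $\Sigma$ is a set of tuples whose removal leaves no violation of $\Sigma$. Let $Z=\mathcal X\setminus K$ be the set of dirty tuples.

Call a set $\Sigma^*$ of valid rules *$\kappa$-stable*, for $\kappa>0$, if each of its deletion sets $Y$ satisfies $|Y\triangle Z|\le\kappa(|Y|-|Z|)$. This says that nearly minimum deletion sets for the true rules are nearly correct.

**Corollary 2.3 (Accuracy of the cleaner).** *Suppose $\Gamma$ contains a $\kappa$-stable set of valid rules. Given an $\varepsilon$-repair, any cleaner that returns a minimum deletion set mislabels at most $\kappa\varepsilon N$ tuples.*

*Proof.* Let $Y$ be the cleaner's output. By Condition 1, it is a deletion set for the stable rules. By Condition 2, $|Y|\le|Z|+\varepsilon N$. □

A string of length $N$ is *$\varepsilon$-far* from a set of strings if it differs from every member in more than $\varepsilon N$ coordinates.

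**Corollary 2.4 (Property testing).** *Let $k\ge2$, and let $\mathcal A\subseteq\{1,\dots,k\}^N$ be a known nonempty set closed under the coordinatewise median of three strings. There is an adaptive tester with $Q(kN,\varepsilon/k)^{O(1)}$ queries that always accepts members of $\mathcal A$ and rejects $\varepsilon$-far strings with probability at least $2/3$.*

*In particular, for fixed $\varepsilon$, polynomial time and $N^{O(1/\log\log N)}$ queries suffice to test:*

- *monotonicity of a Boolean function on a given $N$-element poset;*
- *satisfaction of a given satisfiable 2-CNF formula on $N$ variables.*

The proof is in App. D.

## 3 RULESET REPAIR ALGORITHM

The repair algorithm rests on a result about graphs. Let $G=(V,E)$ be a known simple graph with an unknown set $K\subseteq V$ of clean vertices. A witness is an edge inside $K$. For $S\subseteq V$, let $\nu(S)$ be the size of a maximum matching in $G[S\cap K]$.

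**Theorem 3.1 (Witness search).** *Given $G$ on $N\ge2$ vertices and $0<\varepsilon\le1/2$, a randomized polynomial-time procedure* `FindWitness` *adaptively requests $Q(N,\varepsilon)^{O(1)}$ labels and either returns a witness or fails. If $\nu(V)\ge\varepsilon N$, it returns a witness with probability at least $1/2$.*

We prove this in Sec. 4. To apply it, let $G_\Sigma$ be the bipartite graph with one copy of $\mathcal X$ for each tuple variable and an edge for each violation of $\Sigma$. A vertex is clean when its tuple is clean.

**Algorithm 1:** RepairFromTupleLabels

```
Σ ← Γ
while Σ ≠ ∅ do
    run FindWitness(G_Σ, ε/4) up to ⌈log(m/δ)⌉ times
    if every run fails then return Σ
    remove from Σ all rules violated by the witness found
return Σ
```

*Proof of Thm. 2.2.* A valid rule is never removed, so Condition 1 always holds. Every iteration either stops or removes a rule, so there are at most $m$ iterations.

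Suppose the current $\Sigma$ fails Condition 2. Deleting the tuples that occur in a maximum matching of witnesses destroys every witness. This matching therefore has more than $\varepsilon N/2=(\varepsilon/4)(2N)$ edges. By Thm. 3.1, the iteration stops without a witness with probability at most $\delta/m$. A union bound gives correctness.

The label bound follows from $Q(2N,\varepsilon/4)\le Q(N,\varepsilon)^4$. □

## 4 SINGLE WITNESS SEARCH

The search weights the edges of $G$ so that a random walk returns to its starting point as rarely as possible. There are two outcomes.

**(1) Returns are rare.** The weight matrix then has few large eigenvalues. A small sample of labels estimates how strongly almost every vertex is connected to the clean set. From this we either find a witness or *prune* a large, mostly dirty set.

**(2) Returns are frequent even for the best weights.** The unknown matching of witnesses is itself a feasible weighting. Moving weight toward it does not help much, so walks from the two ends of its edges must overlap. We can then *zoom* into a small set that contains many of its edges.

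Fix integers $L_0\ge32$ and $d\ge L_0^2$. For $1\le L\le L_0$, put $\alpha_L=2^{-\lceil d/L\rceil}$. Call a pair $(S,L)$ *promising* if

$$0<|S|\le L^d\qquad\text{and}\qquad \nu(S)\ge\alpha_L|S|.$$

Each zoom reduces $L$ by a factor of at least five. The size bound shrinks, and the required density of witnesses is relaxed.

Within a call on $(S,L)$, write $n=|S|$ and $\alpha=\alpha_L$. In Secs. 4.1–4.3 we assume $n\le L^d$ and $32\le L\le L_0$. Since $d\ge L^2$,

$$\alpha\le2^{-32},\qquad \alpha^{-L}\le4^d,\qquad \alpha^{-1}\le2^{d/16}.\tag{1}$$

**Algorithm 2:** Search$(S,L)$. A failure in a subroutine ends the run.

```
if |S| > L^d then fail
if L < 32 then label all of S, and return a witness or fail
U ← S
while F(U) ≠ ∅ do
    P ← the matrix given by Lemma 4.1
    if Ψ(P) > 20^d · n then return Search(Zoom(P))
    if Prune(P) finds a witness then return it
    U ← U \ X, where X is the set returned by Prune(P)
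fail
```

### 4.1 Choosing Edge Weights

For $U\subseteq S$, let $F(U)$ be the polytope of symmetric nonnegative $S\times S$ matrices such that:

- nonzero entries occur only on edges of $G[U]$;
- each row sums to at most $1$;
- all entries together sum to at least $\alpha n$.

These matrices and their powers have row sums and operator norm at most $1$. If $\nu(U)\ge\alpha n/2$, then $F(U)$ contains the adjacency matrix of a matching of witnesses.

Write $\langle A,B\rangle=\sum_{u,v}A_{uv}B_{uv}$. Our objective and its gradient are

$$\Psi(P)=\sum_{\ell=1}^L\ell^d\operatorname{Tr}P^{2\ell},\qquad \nabla\Psi(P)=\sum_{\ell=1}^L2\ell^{d+1}P^{2\ell-1}.$$

**Lemma 4.1 (Edge weights).** *If $F(U)\ne\emptyset$, then in time polynomial in $L^d$, and without labels, we can find $P\in F(U)$ such that either $\Psi(P)\le20^dn$ or*

$$\langle\nabla\Psi(P),M\rangle\ge\Psi(P)\quad\text{for all }M\in F(U).\tag{2}$$

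*Proof Sketch.* Any $M$ violating (2) gives a direction in which $\Psi$ decreases substantially. App. A has the full proof. □

### 4.2 Pruning Dirty Tuples

`Prune`$(P)$ uses $q=2^{35d}$, $\lambda=\alpha^7$, and the matrix

$$B=P^{2L+1}\bigl(P^{2L}+\lambda^{2L}I\bigr)^{-1}.$$

All samples below are drawn independently, and $e_v$ is a standard basis vector.

1. Draw $q$ pairs $(u,v)$ with probability proportional to $P_{uv}$ and label their endpoints. Return a witness if there is one.
2. Label $q$ uniform vertices $v_1,\dots,v_q\in S$, and set $\hat y=\frac nq\sum_{i:\,v_i\in K}Be_{v_i}$.
3. Form $X_1=\{v\in U:\sum_uP_{vu}\ge\alpha/2\}$ and $X_2=\{v\in U:\hat y_v\ge2\alpha^4\}$.
4. For each $X_i$ of size at least $\alpha^4n$, label $q$ uniform members. Return one of these sets whose sampled clean fraction is at most $3\alpha/8$. Fail if there is none.

**Lemma 4.2 (Pruning).** *Let $P\in F(U)$ and $\Psi(P)\le20^dn$. With probability at least $1-\alpha^4/2$,* `Prune` *returns a witness or a set $X\subseteq U$ with*

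$$|X|\ge\alpha^4n\qquad\text{and}\qquad|X\cap K|\le\alpha|X|/2.$$

*Proof Sketch.* The value $\hat y_v$ estimates the weight from $v$ to clean vertices. If $X_1$ has many clean members, then $X_2$ is large. If $X_2$ also has many clean members, Step 1 finds a witness. App. B has the full proof. □

### 4.3 Zooming In

`Zoom`$(P)$ requests no labels.

1. Draw $\ell$ uniformly from $\{10,\dots,L\}$, and put $T=\Psi(P)/(2L^2\ell^d)$.
2. Let $H$ be the entrywise maximum of $P^\ell$ and $P^{\ell-1}$. Obtain $g$ from $H$ by setting entries below $T/(8n)$ to zero. Fail if $g=0$.
3. Draw $(w,u)$ with probability proportional to $g_{wu}^2$. Then draw $t$ uniformly from $(0,g_{wu}^2]$.
4. Return $S'=\{v:g_{wv}^2\ge t\}$ and $L'=\lfloor\ell/5\rfloor$.

**Lemma 4.3 (Zooming).** *Suppose $P\in F(U)$ satisfies (2), $\Psi(P)>20^dn$, and $\nu(U)\ge\alpha n/2$. There is an integer $L'$ with $2\le L'\le L/5$ such that* `Zoom` *returns a promising pair with second component $L'$ with probability at least $2^{-d/L'}/L$.*

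*Proof Sketch.* Apply (2) to the matching of witnesses. For some $\ell$, the rows of $H$ overlap substantially at matched vertices. Truncation keeps half of this overlap and makes every level set small. App. C has the full proof. □

### 4.4 Correctness and Label Complexity

*Proof of Thm. 3.1.*

**Success probability.** We show by induction that `Search` succeeds on a promising pair $(S,L)$ with probability at least

$$p(L)=2^{-2d+2d/L}.$$

For $L<32$ it always succeeds, because $\nu(S)>0$.

Let $L\ge32$. Each set returned by `Prune` has at least $\alpha^4n$ vertices, so this level makes at most $\alpha^{-4}$ calls to `Prune`. With probability at least $1/2$, all of them satisfy the conclusion of Lemma 4.2.

In that event, the removed sets are disjoint and contain at most $\alpha n/2$ clean vertices in total. Each removed clean vertex destroys at most one edge of a matching. Hence $\nu(U)\ge\alpha n/2$ throughout, and $F(U)$ stays nonempty. The level therefore finds a witness or reaches `Zoom` under the hypotheses of Lemma 4.3.

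For every $L'$ that the lemma can supply,

$$\frac12\cdot\frac{2^{-d/L'}}{L}\cdot p(L')=\frac{2^{-2d+d/L'}}{2L}\ge\frac{2^{-2d+5d/L}}{2L}\ge p(L),$$

where the last step uses $d/L\ge L$. This completes the induction. `FindWitness` runs `Search`$(V,L_0)$ independently $4^d$ times. If $(V,L_0)$ is promising, it succeeds with probability at least $1-1/e$.

**Number of labels.** On any input, a run has at most $d$ levels. By (1), each level spends at most $5q\alpha^{-4}\le5\cdot2^{36d}$ labels on pruning. The base case uses at most $32^d$. All runs together use $2^{O(d)}$ labels.

**Choice of parameters.** Let $s=\log N/\log(1/\varepsilon)$. If $s<2^{15}$, label every vertex, which is allowed because $N\le Q(N,\varepsilon)^{16}$. Otherwise set

$$L_0=\lfloor s^{1/3}\rfloor\ge32,\qquad d=\left\lceil\frac{\log N}{\log L_0}\right\rceil.$$

Then $d\ge s\log(1/\varepsilon)/L_0\ge L_0^2\log(1/\varepsilon)$. This gives $d\ge L_0^2$ and $\alpha_{L_0}\le\varepsilon$. Also $N\le L_0^d$. Thus $(V,L_0)$ is promising whenever $\nu(V)\ge\varepsilon N$. Since $d=O(\log N/\log s)$, the number of labels is $Q(N,\varepsilon)^{O(1)}$.

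**Running time.** Both $2^d$ and $L_0^d\le NL_0$ are polynomial in $N$. All matrices are rational and have polynomial bit length. For each $\ell$, `Zoom` samples among at most $n^2$ level sets with rational probabilities. Implementing the random choices with fair bits changes the success probability by an exponentially small amount, so it remains above $1/2$. □

## 5 RELATED WORK

**Constraints and user feedback.** RuleCleaner [1] is the source of our question and of the inference from two clean tuples to a clean assignment. Its later version [16] concerns labeling functions. UGuide [18] selects questions for a user in order to find errors detectable by functional dependencies. Kivinen and Mannila [13] analyze sampling for checking such dependencies.

**Testing against a known structure.** The closest work is by Fischer et al. [9]. They give the $O(\sqrt{N/\varepsilon})$ tester and reductions among Boolean monotonicity, 2-CNF satisfaction, and vertex cover. For some constant $\varepsilon$, they prove that nonadaptive testers need $N^{\Omega(1/\log\log N)}$ queries. This implies an adaptive lower bound of $\Omega(\log N/\log\log N)$.

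Our upper bound has the same form as their nonadaptive lower bound. Our algorithm is adaptive, however, so this does not establish optimality.

Better testers were known for posets with sparse transitive-closure spanners [6]. Bhattacharyya and Yoshida [7] classify Boolean constraint languages by whether testing takes constant, sublinear, or linear query complexity. Yoshida [19] gives lower bounds near $\sqrt N$ for real-valued functions. Those do not conflict with Cor. 2.4, whose bound depends on the range size.

**Spectral and container methods.** The link between many large eigenvalues and small nonexpanding sets, proved through traces and level sets, is due to Arora, Barak, and Steurer [4]. See also Steurer [17]. Kwok, Lau, and Tung [15] study optimized edge weights and their relation to vertex expansion. Repeatedly shrinking a set that contains an unknown independent set is the container method of Kleitman and Winston [14], applied to property testing by Blais and Seth [8].

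Our algorithm combines these ideas through condition (2). This condition forces the small sets to capture a matching that the algorithm cannot see.

## 6 LOWER BOUNDS

The first result applies the argument of [9] to the graphs of Alon, Moitra, and Sudakov [2].

**Proposition 6.1 (Labeling in one batch).** *There is a function $\varepsilon(N)=N^{-o(1)}$ with the following property. For infinitely many $N$, there are a table and a single two-variable candidate for which every nonadaptive algorithm that returns an $\varepsilon$-repair with probability at least $2/3$ needs $\Omega(\sqrt N)$ labels.*

On the same inputs, Thm. 2.2 uses $N^{o(1)}$ labels.

The second result shows an obstacle to removing the restriction on arity. Def. 2.1 extends directly to rules with more variables. Call $C:\{0,1\}^k\to\{0,1\}^n$ a *$\gamma$-normal code* if, for each $i$, there are at least $\gamma n$ disjoint triples of positions, each having parity $a_i$ in every codeword $C(a)$. This is the usual normal form of binary linear 3-query locally decodable codes.

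**Proposition 6.2 (Rules with six variables).** *Every $\gamma$-normal code yields a six-variable rule on $4n$ tuples for which finding a $(\gamma/5)$-repair with probability at least $2/3$ needs $\Omega(k)$ labels, even adaptively.*

An $N^{o(1)}$ bound for six variables and every fixed $\varepsilon$ would therefore imply $n=k^{\omega(1)}$ for fixed $\gamma$. The best lower bound known to us is nearly cubic [3]. Both propositions are proved in App. E.

## 7 CONCLUSIONS AND FUTURE WORK

For two-variable rules and a fixed error tolerance, $N^{O(1/\log\log N)}$ adaptively chosen tuple labels suffice to refute a rule that forces many clean tuples to be deleted. This permits repair of an explicit candidate pool without assignment labels. It also gives subpolynomial testers for Boolean monotonicity on all posets.

The optimal adaptive bound remains open, and we do not know whether polylogarithmically many labels suffice. Other open directions are rules with three to five variables, users who make mistakes, and versions of the algorithm with practical constants.

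## REFERENCES

[1] *Repairing Rules in Black-Box Models Based on User Feedback.* Manuscript.

[2] N. Alon, A. Moitra, and B. Sudakov. 2012. Nearly Complete Graphs Decomposable into Large Induced Matchings and Their Applications. In *STOC*.

[3] O. Alrabiah, V. Guruswami, P. K. Kothari, and P. Manohar. 2023. A Near-Cubic Lower Bound for 3-Query Locally Decodable Codes from Semirandom CSP Refutation. In *STOC*.

[4] S. Arora, B. Barak, and D. Steurer. 2010. Subexponential Algorithms for Unique Games and Related Problems. In *FOCS*.

[5] K. A. Baker and A. F. Pixley. 1975. Polynomial Interpolation and the Chinese Remainder Theorem for Algebraic Systems. *Math. Z.* 143.

[6] A. Bhattacharyya, E. Grigorescu, K. Jung, S. Raskhodnikova, and D. P. Woodruff. 2009. Transitive-Closure Spanners. In *SODA*.

[7] A. Bhattacharyya and Y. Yoshida. 2013. An Algebraic Characterization of Testable Boolean CSPs. In *ICALP*.

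[8] E. Blais and C. Seth. 2023. Testing Graph Properties with the Container Method. In *FOCS*.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. 2002. Monotonicity Testing over General Poset Domains. In *STOC*.

[10] M. Frank and P. Wolfe. 1956. An Algorithm for Quadratic Programming. *Naval Res. Logist. Quart.* 3.

[11] A. Gilad, Y. Hu, D. Deutch, and S. Roy. 2020. MuSe: Multiple Deletion Semantics for Data Repair. *PVLDB* 13, 12.

[12] B. Kalyanasundaram and G. Schnitger. 1992. The Probabilistic Communication Complexity of Set Intersection. *SIAM J. Discrete Math.* 5, 4.

[13] J. Kivinen and H. Mannila. 1995. Approximate Inference of Functional Dependencies from Relations. *Theor. Comput. Sci.* 149, 1.

[14] D. J. Kleitman and K. J. Winston. 1982. On the Number of Graphs without 4-Cycles. *Discrete Math.* 41.

[15] T. C. Kwok, L. C. Lau, and K. C. Tung. 2022. Cheeger Inequalities for Vertex Expansion and Reweighted Eigenvalues. In *FOCS*.

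[16] C. Li, A. Gilad, B. Glavic, Z. Miao, and S. Roy. 2025. Refining Labeling Functions with Limited Labeled Data. In *KDD*. arXiv:2505.23470.

[17] D. Steurer. 2010. Subexponential Algorithms for d-to-1 Two-Prover Games and for Certifying Almost Perfect Expansion. Manuscript.

[18] S. Thirumuruganathan, L. Berti-Équille, M. Ouzzani, J.-A. Quiané-Ruiz, and N. Tang. 2017. UGuide: User-Guided Discovery of FD-Detectable Errors. In *SIGMOD*.

[19] Y. Yoshida. 2026. Testing Monotonicity of Real-Valued Functions on DAGs. Preprint.

[20] E. Blais, J. Brody, and K. Matulef. 2012. Property Testing Lower Bounds via Communication Complexity. *Comput. Complexity* 21, 2.

## A PROOF OF LEMMA 4.1

We use Frank–Wolfe steps [10], starting at a vertex $P$ of $F(U)$. Condition (2) can be checked by linear programming.

Suppose neither alternative of the lemma holds. We then obtain a vertex $M$ of $F(U)$ with $\langle\nabla\Psi(P),M\rangle<\Psi(P)$. Since $\langle\nabla\Psi(P),P\rangle\ge2\Psi(P)$,

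$$\langle\nabla\Psi(P),M-P\rangle<-\Psi(P)<-n.$$

Let $P_t=P+t(M-P)$ for $0\le t\le1$. We have $\|P_t\|\le1$ and $\|M-P\|\le2$. The second derivative of $\operatorname{Tr}P_t^{2\ell}$ is a sum of $2\ell(2\ell-1)$ traces, each at most $4n$ in absolute value. The second derivative of $\Psi(P_t)$ is therefore at most $16L^{d+3}n$.

Replacing $P$ by $P_t$ with $t=1/(16L^{d+3})$ decreases $\Psi$ by at least $n/(32L^{d+3})$. Since $0\le\Psi\le L^{d+1}n$, the process stops within $32L^{2d+4}$ steps. Vertices of $F(U)$ have polynomial bit length, so all iterates do too. □

## B PROOF OF LEMMA 4.2

Let $z$ be the indicator vector of $K\cap S$, and let $y=Pz$. The entries of $y$ lie in $[0,1]$ and vanish outside $U$.

**Estimating $y$.** The hypothesis gives $\operatorname{Tr}P^{2L}\le20^dn/L^d\le20^d$. An eigenvalue $\mu\in[-1,1]$ of $P$ corresponds to the eigenvalue

$$b=\frac{\mu^{2L+1}}{\mu^{2L}+\lambda^{2L}}$$

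of $B$. Considering $|\mu|\le\lambda$ and $|\mu|>\lambda$ separately shows that $|\mu-b|\le\lambda$. Also $b^2\le(\mu/\lambda)^{2L}$. By (1),

$$\|P-B\|\le\lambda,\qquad \|B\|_F^2\le20^d\alpha^{-14L}\le2^{33d}.$$

The vector $\hat y$ is an average of $q$ independent vectors with mean $Bz$. Consequently

$$\mathbb E\|\hat y-Bz\|^2\le n\|B\|_F^2/q\le2^{-2d}n\le\alpha^{32}n.$$

By Markov's inequality, $\|\hat y-Bz\|\le\lambda\sqrt n$ except with probability $\alpha^{18}$. Assume this bound holds, so that $\|\hat y-y\|\le2\alpha^7\sqrt n$.

Call $v$ *inaccurate* if $|\hat y_v-y_v|>\alpha^4$. There are at most $4\alpha^6n$ inaccurate vertices.

**Two possible outcomes.** We claim that at least one of the following holds:

- (a) Some $X_i$ has size at least $\alpha^4n$ and clean fraction at most $\alpha/4$.
- (b) $z^\top Pz\ge\alpha^{10}n$.

Suppose (a) fails. The row sums of $P$ are at most $1$ and total at least $\alpha n$, so $|X_1|\ge\alpha n/2$. Thus $X_1$ has clean fraction above $\alpha/4$. By symmetry of $P$,

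$$\sum_vy_v=\sum_{u\in K\cap S}\sum_vP_{uv}\ge\frac{\alpha}{2}\cdot\frac{\alpha}{4}\cdot\frac{\alpha n}{2}\ge5\alpha^4n.$$

At least $2\alpha^4n$ vertices therefore have $y_v\ge3\alpha^4$. Each accurate one belongs to $X_2$, so

$$|X_2|\ge2\alpha^4n-4\alpha^6n\ge\alpha^4n.$$

Hence $X_2$ also has clean fraction above $\alpha/4$. It contains at least $\alpha^5n/4-4\alpha^6n\ge\alpha^6n$ accurate clean vertices. Each has $y_v\ge\alpha^4$, which proves (b).

**Detecting the outcome.** The entries of $P$ sum to at most $n$. If (b) holds, each pair in Step 1 is therefore a witness with probability at least $\alpha^{10}$. All $q$ pairs miss with probability at most $e^{-q\alpha^{10}}$.

By Hoeffding's inequality, the fractions sampled in Step 4 are within $\alpha/8$ of their true values except with probability $4e^{-q\alpha^2/32}$. When they are, a set satisfying (a) passes the test, and every passing set has clean fraction at most $\alpha/2$.

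By (1), $q\ge\alpha^{-560}$. The total failure probability is at most

$$\alpha^{18}+e^{-q\alpha^{10}}+4e^{-q\alpha^2/32}\le\alpha^4/2.\qquad\square$$

## C PROOF OF LEMMA 4.3

Let $M$ be the adjacency matrix of a maximum matching of $G[U\cap K]$. Since $\nu(U)\ge\alpha n/2$, we have $M\in F(U)$.

**Choosing the scale.** By (2),

$$\sum_{\ell=1}^L2\ell^{d+1}\langle P^{2\ell-1},M\rangle\ge\Psi(P).$$

Hence some $\ell\le L$ satisfies

$$\langle P^{2\ell-1},M\rangle\ \ge\ T=\frac{\Psi(P)}{2L^2\ell^d}\ >\ 16n\left(\frac{10}{\ell}\right)^d.\tag{3}$$

The last inequality uses $\Psi(P)>20^dn$ and $2^d\ge32L^2$. The left side is at most $n$, so $\ell>10$. `Zoom` chooses this $\ell$ with probability at least $1/L$. Condition on that choice, and put $L'=\lfloor\ell/5\rfloor$.

**Size of the returned set.** Each row of $H$ sums to at most $2$, and every nonzero entry of $g$ is at least $T/(8n)$. By (3), every possible output satisfies

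$$|S'|\le16n/T<(\ell/10)^d\le(L')^d.$$

**Overlap after truncation.** Let $\sum^*$ denote summation over triples $(w,u,v)$ with $w\in S$ and $M_{uv}=1$. In such a triple, either of $u,v$ determines the other. By (3),

$$T\le\sum\nolimits^*(P^\ell)_{wu}(P^{\ell-1})_{wv}\le\sum\nolimits^*H_{wu}H_{wv}.$$

Terms with $H_{wu}<T/(8n)$ contribute at most $\frac{T}{8n}\sum_{w,v}H_{wv}\le T/4$. The same holds with $u$ and $v$ exchanged. Therefore

$$\sum\nolimits^*g_{wu}g_{wv}\ge T/2.\tag{4}$$

In particular, $W=\|g\|_F^2$ is positive.

Both $\operatorname{Tr}P^{2\ell}$ and $\operatorname{Tr}P^{2\ell-2}$ occur in $\Psi(P)$ with coefficient at least $(\ell-1)^d$. Using $(\ell/(\ell-1))^\ell\le4$, we get

$$W\le\operatorname{Tr}P^{2\ell}+\operatorname{Tr}P^{2\ell-2}\le\frac{\Psi(P)}{(\ell-1)^d}\le2L^2\,4^{d/\ell}\,T.\tag{5}$$

We also have $\sum^*\max(g_{wu}^2,g_{wv}^2)\le2W$. Write each product in (4) as a minimum times a maximum. Cauchy–Schwarz then gives

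$$\sum\nolimits^*\min(g_{wu}^2,g_{wv}^2)\ge\frac{T^2}{8W}.\tag{6}$$

**Density of witnesses.** Let $S_{w,t}=\{v:g_{wv}^2\ge t\}$. The pair $(w,t)$ drawn by `Zoom` has density $|S_{w,t}|/W$, and the returned set is nonempty. A matching edge $uv$ lies in $S_{w,t}$ exactly when $t\le\min(g_{wu}^2,g_{wv}^2)$. By (5) and (6),

$$\begin{aligned}
\mathbb E\,\frac{\nu(S')}{|S'|}
&=\frac1W\sum_w\int_0^\infty\nu(S_{w,t})\,dt\\
&\ge\frac1{2W}\sum\nolimits^*\min(g_{wu}^2,g_{wv}^2)\\
&\ge\frac{T^2}{16W^2}\ \ge\ \frac{2^{-4d/\ell}}{64L^4}\ \ge\ 2\cdot2^{-5d/\ell}.
\end{aligned}$$

The last step uses $2^{d/\ell}\ge2^L\ge128L^4$, which holds because $L\ge32$.

The ratio $\nu(S')/|S'|$ is at most $1$. It is therefore at least $2^{-5d/\ell}$ with probability at least $2^{-5d/\ell}$. Finally,

$$2^{-5d/\ell}\ge2^{-d/L'}\ge\alpha_{L'}.$$

Thus $(S',L')$ is promising with conditional probability at least $2^{-d/L'}$. □

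## D PROOF OF COROLLARY 2.4

Let $f$ be the unknown string. Create the $kN$ tuples $(i,a)$, and declare $(i,a)$ clean when $f(i)=a$. One query to $f$ answers one label request.

Use a single rule that flags $((i,a),(j,b))$ if no $h\in\mathcal A$ has $h(i)=a$ and $h(j)=b$. Apply Thm. 2.2 with tolerance $\varepsilon/k$ and $\delta=1/3$. Accept exactly when the rule is kept. If $f\in\mathcal A$, the rule is valid and is always kept.

Suppose the rule belongs to an $(\varepsilon/k)$-repair. Then there is a set $I$ of at least $(1-\varepsilon)N$ coordinates such that, on any one or two coordinates of $I$, some member of $\mathcal A$ agrees with $f$.

The Baker–Pixley argument [5] extends this to every $J\subseteq I$, by induction on $|J|$. If $|J|\ge3$, choose distinct $i_1,i_2,i_3\in J$. For $r=1,2,3$, take $h_r\in\mathcal A$ agreeing with $f$ on $J\setminus\{i_r\}$. At each coordinate of $J$, at least two of these strings agree with $f$, so their median does too. Taking $J=I$ shows that $f$ is not $\varepsilon$-far.

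Monotone functions and solution sets of 2-CNF formulas are closed under medians. In both cases, the rule can be computed in polynomial time. □

## E PROOFS OF THE LOWER BOUNDS

### E.1 Proof of Proposition 6.1

Alon, Moitra, and Sudakov [2] construct $N$-vertex graphs with $\binom N2-o(N^2)$ edges whose edge sets are partitioned into induced matchings $M_1,\dots,M_t$, each of size at least $r=N^{1-o(1)}$. A matching has at most $N/2$ edges, so $t=\Omega(N)$.

Let the tuples be the vertices, let the rule flag the edges, and set $\varepsilon=r/(4N)$. Choose $i$ uniformly, and make all vertices outside $M_i$ dirty. Independently for each edge of $M_i$, use one of the following distributions:

- *Valid case:* exactly one endpoint, chosen uniformly, is clean.
- *Invalid case:* both endpoints are clean or both are dirty, with equal probability.

In the first case the rule is valid because $M_i$ is induced. In the second, with probability $1-o(1)$ there are more than $r/4=\varepsilon N$ disjoint witnesses, so an $\varepsilon$-repair must discard the rule.

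Fix a batch of $b$ tuples. It spans at most $b^2/2$ edges, so it contains an edge of $M_i$ with probability at most $b^2/(2t)$. For every other $i$, its labels have the same distribution in both cases: independent fair bits on vertices of $M_i$, and DIRTY elsewhere.

Averaging over the algorithm's randomness, its probabilities of keeping the rule in the two cases differ by at most $b^2/(2t)$. They must differ by at least $1/3-o(1)$. Hence $b=\Omega(\sqrt N)$. □

### E.2 Proof of Proposition 6.2

We use the communication method of [20]. Alice holds $a\in\{0,1\}^k$ and Bob holds $b\in\{0,1\}^k$. Deciding with bounded error whether $a_i=b_i=1$ for some $i$ requires $\Omega(k)$ bits, even with shared randomness [12].

Create a tuple for each choice of player, code position, and bit. The clean tuples are $(\text{Alice},j,C(a)_j)$ and $(\text{Bob},j,C(b)_j)$ for $1\le j\le n$.

The rule flags six tuples if, for some $i$, they consist of a decoding triple for $i$ on Alice's side and one on Bob's side, each with bits of odd parity.

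If no $i$ has $a_i=b_i=1$, the rule is valid. Otherwise it has at least $\gamma n>(\gamma/5)(4n)$ disjoint violations among clean tuples, and a $(\gamma/5)$-repair must discard it. The players can simulate each label request with one bit of communication. The repair algorithm therefore needs $\Omega(k)$ labels. □
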